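# Congestion-Aware Matching and Learning with Time-Varying Demand: The Price of Learning Slowdown

Claude

*Autonomous unpublished manuscript*

We study a platform that sends each arriving job, of one of $I$ types, to one of $J$ first-come, first-served servers and learns the mean rewards from completed jobs. For stationary Poisson demand with known rates below capacity, Sun and Zhao bound the regret over $T$ slots by $O(\sqrt T(\log T)^{3/2})$.

We allow any exogenous demand profile that can be served with total backlog at most $B\le T$, and we compete with a clairvoyant plan that may use this backlog. For fixed $I$ and $J$, an algorithm that is given $B$ and $T$, but no arrival rates, has regret $O(\sqrt T+B)$. In the stationary model this is $O(\sqrt T)$.

For deterministic arrival sequences, fixed $J\ge2$, $I\ge5$, integer $B$ and $T\ge\max\{I,12IB\}$, we show that the minimax regret is
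$$\Theta\big(\sqrt{IT}+\min\{I^2B,\sqrt{IBT}\}\big).$$
If rewards were revealed at assignment, it would be $\Theta(\sqrt{IT}+\min\{IB,\sqrt{BT}\})$. Waiting for feedback thus has the same effect as multiplying $B$ by $I$. Finally, for deterministic sequences and fixed $I\ge3$ and $J\ge2$, not knowing $B$ costs a logarithmic factor, which cannot be avoided in general.

*Key words:* service platforms; matching; multi-armed bandit; delayed feedback; nonstationary demand; minimax regret

## 1. Introduction

Many service platforms must commit a customer to a provider as soon as the request arrives. An online healthcare platform, for example, books a patient with a physician at once, but finds out whether the match was good only after the consultation. Long queues therefore postpone the information on which later matches depend.

Sun and Zhao call this effect *learning slowdown*. Their Theorem 2 bounds the regret of a barrier algorithm with parameter $V$ by
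$$O\big(T/V+\sqrt{T\log T}+V(\log T)^{3/2}\big).$$
Their choice of $V$ gives $O(\sqrt T(\log T)^{3/2})$, and the best choice gives $O(\sqrt T(\log T)^{3/4})$. The theorem assumes stationary Poisson arrivals, known rates, spare capacity and a known positive lower bound on the rewards.

Two questions remain. First, what can be guaranteed when the volume and mix of requests change without warning? A planner who foresees such changes can use the queues to carry valuable work from a peak into a lull, so a static assignment is no longer the right benchmark. Second, is learning slowdown a real cost, or only a term in the analysis of one algorithm?

We answer both by comparing the platform with a planner who knows the rewards and the future demand profile, and who keeps at most $B$ jobs waiting in total.

Our algorithm uses *phantom jobs*. Before routing a real job, it places a fixed number of imaginary jobs of every other type as profitably as possible, and reads off a price for each server. The real job goes to the best server at these prices. With enough phantoms, this choice remains optimal when the planner's queues, whatever they are, are subtracted from the real ones. The planner's advantage then does not accumulate over time.

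Theorem 2 gives regret $O(\sqrt T+B)$ for fixed $I,J$ and known $B\le T$, uniformly over the rewards. The case $B=0$ removes all logarithmic factors from the bound of Sun and Zhao, and needs no known rates, spare capacity or reward floor. Theorem 3 gives lower bounds for deterministic arrival sequences that match in $I$, $B$ and $T$ for each fixed $J\ge2$, in the range stated in the abstract. They show that delayed feedback can multiply the minimax regret by a factor of order $I$. Theorem 4 treats unknown $B$ for deterministic sequences. We do not determine the optimal dependence on $J$.

Section 2 reviews related work and Section 3 gives the model. Sections 4 and 5 describe and analyze the algorithm. Section 6 contains the lower bounds and the case of unknown $B$, and Section 7 concludes. Proofs are in the E-Companion.

## 2. Literature Review

Three lines of research bear on our results.

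The first concerns learning rewards in queues. The closest work is Sun and Zhao, whose later version (Sun et al. 2023) adds a Lyapunov-based algorithm. Hsu et al. (2022) and Kim and Vojnovic (2021) let jobs wait before they are assigned. Fu and Modiano (2022) study routing to parallel servers with unknown utilities. Van Kempen et al. (2026) obtain polylogarithmic regret in stationary skill-based queues, with constants that depend on the instance. Our bounds are uniform over instances, and we do not improve such instance-dependent rates.

The second concerns networks with adversarial traffic, going back to the burstiness constraints of Cruz (1991). Neely (2010) analyzes drift-plus-penalty against planners who balance traffic within fixed windows. Liang and Modiano (2018) introduce a comparison with a clairvoyant planner whose peak backlog is at most $B$, and our benchmark adapts theirs. With known utilities, they obtain a lower bound of order $B$ and an upper bound of order $\sqrt{BT}$. Their networks are more general than ours. For our platform we reach order $\sqrt T+B$ while also learning the rewards. At $B=\sqrt T$, this replaces $T^{3/4}$ by $\sqrt T$. Huang et al. (2023) learn time-varying service rates, with stability as the objective.

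The third supplies our tools. The index is a running minimum of the MOSS index of Audibert and Bubeck (2009), and its analysis follows Lattimore and Szepesvári (2020, Chapter 9). Charging delay to the largest number of outstanding observations appears in Joulani et al. (2013) and in Sun and Zhao. Phantom jobs resemble the protection levels of Littlewood (1972). Choosing an action that stays optimal under perturbations of a linear program is in the spirit of Vera and Banerjee (2021). Potential arguments that compare online and offline queues are familiar from Awerbuch et al. (2001). Theorem 4 borrows from coin betting the idea of reinvesting past gains (Orabona and Pál 2016).

## 3. Model

There are $I$ job types, $J$ servers and $T$ slots. Jobs arrive at the start of a slot and must be assigned irrevocably. Each nonempty server then completes its oldest job. Queues start empty, and $Q_j(t)$ is the length of queue $j$ at the start of slot $t$.

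A type $i$ job at server $j$ yields an independent Bernoulli reward with unknown mean $r_{ij}\in[0,1]$. The payoff $R^\Pi(T)$ of a policy $\Pi$ is the expected sum of the mean rewards of the jobs completed by time $T$.

Under *delayed feedback*, as in Sun and Zhao, a reward is observed when the job is completed. For comparison we also consider *immediate feedback*, where it is observed on assignment but still earned on completion. We write
$$\theta=I\ \text{ for delayed feedback},\qquad \theta=1\ \text{ for immediate feedback}.$$

**Demand.** Each slot contains a finite list of arrival opportunities. Opportunity $n$ produces a type $i$ job with probability $p_{ni}$, and no job with probability $1-\sum_ip_{ni}$. Opportunities are independent of one another and of the rewards. The $p_{ni}$ are arbitrary and unknown. Let $\lambda_i(t)$ be the mean number of type $i$ arrivals in slot $t$. Two cases are of particular interest.

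- *Deterministic demand:* all $p_{ni}\in\{0,1\}$. This covers every arrival sequence fixed in advance. The sequence is not disclosed to the platform.
- *Poisson demand:* the counts are independent Poisson variables with means $\lambda_i(t)$, and the jobs of a slot are taken in uniformly random order. This is the limit of $N$ opportunities per slot with $p_{ni}=\lambda_i(t)/N$, and we include it in the model.

**Benchmark.** A *plan* consists of numbers $y_{ij}(t)\ge0$ with $\sum_jy_{ij}(t)=\lambda_i(t)$. Its fluid queues are
$$q_j(1)=0,\qquad q_j(t+1)=\Big(q_j(t)+\sum_iy_{ij}(t)-1\Big)^+.\tag{1}$$
It is a *$B$-plan* if $\sum_jq_j(t)\le B$ for all $t\le T+1$. Demand is *$B$-admissible* if a $B$-plan exists. Equivalently, mean demand exceeds total capacity by at most $B$ on every interval; for sufficiency, split the jobs evenly. For such demand, define
$$\mathrm{Reg}_B(T):=\max_{B\text{-plans }y}\ \sum_{t,i,j}r_{ij}y_{ij}(t)-R^\Pi(T).\tag{2}$$
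For constant rates and $B=0$, the maximum is $T$ times the value of the static linear program of Sun and Zhao. In that case (2) is exactly their regret.

Let $A(t)$ be the number of arrivals in slot $t$, and put
$$\Lambda:=\sum_{t,i}\lambda_i(t),\qquad M:=\max_{s\le t\le T}\Big(\sum_{\tau=s}^t(A(\tau)-J)\Big)^+.$$
We assume throughout that $B\le T$ and that demand is $B$-admissible. Then $\Lambda\le JT+B\le2JT$. Deterministic demand has $M\le B$. In general, Doob's $L^2$ inequality for the centered cumulative arrivals gives
$$\mathbb E[M]\le B+4\sqrt\Lambda.\tag{3}$$

## 4. Main Algorithm

The algorithm has a phantom level $b\ge0$ and a smoothing parameter $V\ge1$.

Let $\bar r_{ij}(h)$ be the average of the first $h$ rewards of the pair $(i,j)$, and let $n_0=T/I$. With $\log_+=\max\{\log,0\}$, define
$$c_h=\sqrt{\frac{\log_+(n_0/h)}{h}},\qquad U_{ij}(0)=1,\qquad U_{ij}(h)=\min\{U_{ij}(h-1),\ \bar r_{ij}(h)+c_h\}.\tag{4}$$
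These indices lie in $[0,1]$ and never increase.

For $z\in\mathbb R^J$, phantom supplies $m\in\mathbb R^I_+$ and indices $u=[u_{ij}]$, consider the concave program
$$P(z,m):\quad\max_{x\ge0}\ \sum_{i,j}u_{ij}x_{ij}-\frac1{2V}\sum_j\big((L_j-Ib)^+\big)^2\quad\text{subject to}\quad\sum_jx_{ij}=m_i\ \text{ for all } i,\tag{5}$$
where $L_j=z_j+\sum_ix_{ij}$ is the load of server $j$. An optimal solution has *prices* $\alpha_j=(L_j-Ib)^+/V$. First-order optimality says that
$$x_{ij}>0\quad\Longrightarrow\quad j\in\arg\max_k\,(u_{ik}-\alpha_k).\tag{6}$$

**Algorithm 1.** Handle the jobs one at a time. For a job of type $i$:

1. Set $u_{lk}=U_{lk}(h_{lk})$ for all $(l,k)$, where $h_{lk}$ is the number of rewards observed for that pair.
2. Let $Q$ be the current queue vector. Solve $P(Q,m)$ with $m_i=0$ and $m_l=b$ for $l\ne i$, and let $\alpha$ be the resulting prices.
3. Send the job to a server $j$ that maximizes $u_{ij}-\alpha_j$.

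When $b=0$, this is the usual drift-plus-penalty rule, which maximizes $u_{ij}-Q_j/V$. The following lemma explains what a positive $b$ adds.

**Lemma 1.** *Suppose Algorithm 1 sends a type $i$ job to server $j$ when the queue vector is $Q$. Let $w\ge0$ satisfy $\sum_kw_k\le b$, and let $\alpha'$ be the prices of any optimal solution of $P(Q-w,b\mathbf 1)$. Then $j$ maximizes $u_{ik}-\alpha'_k$ over $k$.*

The program $P(Q-w,b\mathbf 1)$ does not depend on the arriving type, so its value can serve as one potential for all jobs. In the analysis, $w$ accounts for the planner's queues.

## 5. Analysis of the Main Algorithm

We begin with the queue lengths, which also bound the waiting times.

**Theorem 1.** *Under Algorithm 1, on every sample path, no queue ever holds more than*
$$\bar Q:=2Ib+2V+3+M/J$$
*jobs.*

Next, fix an optimal $B$-plan. For an opportunity $n$ in slot $t$, let $y^n_{ij}=p_{ni}y_{ij}(t)/\lambda_i(t)$, with $0/0=0$. Let $u^n$ be the index matrix at that opportunity, and let $(i_n,j_n)$ be the type and server of its job. Terms indexed by $(i_n,j_n)$ are zero if no job arrives. Then
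$$\begin{aligned}\mathrm{Reg}_B(T)\le{}&\mathbb E\sum_n\big(\langle u^n,y^n\rangle-u^n_{i_nj_n}\big)+\mathbb E\sum_n\langle r-u^n,y^n\rangle\\&+\mathbb E\sum_n(u^n-r)_{i_nj_n}+\mathbb E\sum_jQ_j(T+1).\end{aligned}\tag{7}$$
The first term is the loss from routing without foresight.

**Proposition 1.** *The first term in (7) is at most $JT/V+IJb$ if $b\ge B+2J$. It is at most $5(J+B)T/V$ if $b=0$.*

The next two terms are the loss from learning. Let $\ell$ be the largest queue length attained under delayed feedback, and let $\ell=1$ under immediate feedback.

**Proposition 2.** *Under any routing rule, the second term in (7) is at most $12J\sqrt{IT}$. Moreover, on every sample path,*
$$\sum_n(u^n-r)_{i_nj_n}\le IJ\ell+\Xi,$$
*where $\Xi$ is a random variable with $\mathbb E[\Xi]\le6J\sqrt{IT}$.*

Combining these results gives our main upper bound.

**Theorem 2.** *Suppose $T\ge\max\{I,B\}$ and demand is $B$-admissible. If $B\ge J$ and $\theta I^2JB\le T$, take $b=B+2J$ and $V=\sqrt{T/\theta}$. Otherwise take $b=0$ and $V=\sqrt{(J+B)T/(\theta J)}$. Then, for every $r\in[0,1]^{I\times J}$, Algorithm 1 satisfies*
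$$\mathrm{Reg}_B(T)\le41J\sqrt{IT}+15\min\big\{\theta IJB,\ \sqrt{\theta JBT}\big\}+2\theta\,\mathbb E[M].\tag{8}$$
*For fixed $I$ and $J$, both the regret and the expected maximum queue length are $O(\sqrt T+B)$.*

The first term in (8) covers estimation and smoothing. The second is the cost of not foreseeing demand. The third comes from bursts that exceed total capacity. Learning slowdown enters through $\theta$.

**Corollary 1.** *Consider delayed feedback, $T\ge I$, and stationary Poisson demand of total rate $\lambda\le J$. The regret defined by Sun and Zhao is at most $41J\sqrt{IT}+8I\sqrt{\lambda T}$ under Algorithm 1. If $\lambda<J$, the second term can be replaced by $O(\log T)$, with a constant depending on $I$, $J$ and $\lambda$.*

## 6. Lower Bounds and Unknown Backlog

### 6.1. The Price of Learning Slowdown

**Theorem 3.** *Let $I\ge5$ and $J\ge2$, let $B\ge0$ be an integer, and let $T\ge\max\{I,12\theta B\}$. For every policy, possibly randomized and given $B$ and $T$, there are a reward matrix and a deterministic $B$-admissible demand such that*
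$$\mathrm{Reg}_B(T)\ge\max\Big\{\frac{\sqrt{IT}}{46},\ \frac1{800}\min\big\{\theta IB,\sqrt{\theta BT}\big\}\Big\}.$$

For deterministic demand in this range, $\theta M\le\theta B\le\min\{\theta IB,\sqrt{\theta BT}\}$. Theorems 2 and 3 therefore give the following.

**Corollary 2.** *Under the conditions of Theorem 3, the minimax regret over reward matrices and deterministic $B$-admissible demands has the following order, with constants depending only on $J$.*

| Feedback | Minimax regret |
|---|---|
| Immediate | $\sqrt{IT}+\min\{IB,\ \sqrt{BT}\}$ |
| Delayed | $\sqrt{IT}+\min\{I^2B,\ \sqrt{IBT}\}$ |

Delay does not change the order of the regret when $B$ is bounded. It multiplies the regret by a factor of order $I$ when $I^3B\le T\le IB^2$.

The intuition is as follows. To keep pace with the planner over a long horizon, the platform needs a queue of order $IB$. Feedback on a new job type waits behind that queue, and this can happen for order $I$ different types.

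### 6.2. Unknown Backlog

Algorithm 1 is tuned to $B$. One policy can compete with all values of $B$ if it doubles its phantom level when a burst forces it to, or when past gains have paid for the increase.

**Theorem 4.** *Consider deterministic demand and delayed feedback.*

*(i) There is a policy, depending only on $I$, $J$ and $T$, such that for every reward matrix, every demand, and every $B\le T$ for which that demand is $B$-admissible,*
$$\mathrm{Reg}_B(T)\le C\big(\sqrt T+B\log(2+B/\sqrt T)\big),$$
*where $C$ depends only on $I$ and $J$.*

*(ii) Let $I\ge3$, $J\ge2$ and $\rho>0$. Suppose a policy has $\mathrm{Reg}_0(T)\le\rho$ on all $0$-admissible instances. For every integer $B\ge\rho$ with $4B\log_2(B/\rho)\le T$, some such instance has*
$$\mathrm{Reg}_B(T)\ge\frac B3\big(\log_2(B/\rho)-4\big).$$

Taking $\rho$ of order $\sqrt T$ and $B=\lceil T^\gamma\rceil$ with $1/2<\gamma<1$ shows that the logarithm in part (i) is necessary.

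## 7. Concluding Remarks

We extended the regret guarantee for congestion-aware matching from stationary demand to exogenous $B$-admissible demand, against a stronger benchmark and without logarithmic factors when $B$ is known. For deterministic demand and a fixed number of servers, Corollary 2 identifies the cost of waiting for feedback up to constants.

The optimal dependence on $J$ remains open. With many servers, a platform might keep a few queues short and use them to learn quickly. Random service times, and demand that reacts to the platform's decisions, also lie outside our analysis.

## References

Audibert JY, Bubeck S (2009) Minimax policies for adversarial and stochastic bandits. *COLT*.

Awerbuch B, Berenbrink P, Brinkmann A, Scheideler C (2001) Simple routing strategies for adversarial systems. *FOCS*.

Cruz RL (1991) A calculus for network delay, Part I. *IEEE Transactions on Information Theory* 37(1).

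Fu X, Modiano E (2022) Optimal routing to parallel servers with unknown utilities: Multi-armed bandit with queues. *IEEE/ACM Transactions on Networking*.

Hsu WK, Xu J, Lin X, Bell MR (2022) Integrated online learning and adaptive control in queueing systems with uncertain payoffs. *Operations Research* 70(2).

Huang J, Golubchik L, Huang L (2023) Queue scheduling with adversarial bandit learning. arXiv:2303.01745.

Joulani P, György A, Szepesvári C (2013) Online learning under delayed feedback. *ICML*.

Kim J, Vojnovic M (2021) Learning to schedule in parallel-server queues with stochastic bilinear rewards. arXiv:2112.06362.

Lattimore T, Szepesvári C (2020) *Bandit Algorithms*. Cambridge University Press.

Liang Q, Modiano E (2018) Network utility maximization in adversarial environments. *INFOCOM*. arXiv:1712.08672.

Littlewood K (1972) Forecasting and control of passenger bookings. *AGIFORS Symposium Proceedings* 12.

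Neely MJ (2010) Universal scheduling for networks with arbitrary traffic, channels, and mobility. *IEEE CDC*.

Orabona F, Pál D (2016) Coin betting and parameter-free online learning. *NeurIPS*.

Sun X, Chai S, Zhao J (2023) Congestion-aware matching and learning for service platforms. Working paper, revised version.

Sun X, Zhao J (n.d.) Congestion-aware matching and learning for service platforms. Working paper.

van Kempen S, Sanders J, Sloothaak F, Wolf MG (2026) Learning payoffs while routing in skill-based queues. *Stochastic Systems*. arXiv:2412.10168.

Vera A, Banerjee S (2021) The Bayesian prophet: A low-regret framework for online decision making. *Management Science* 67(3).

## E-Companion

**Proof of Lemma 1.** Let $(x,L,\alpha)$ belong to the program solved by the algorithm, and let $(x',L',\alpha')$ belong to $P(Q-w,b\mathbf 1)$. Put $d=\alpha'-\alpha$ and $S=\{k:d_k\ge d_j\}$. We write $L(S)=\sum_{k\in S}L_k$, and similarly for other vectors.

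Suppose $j$ does not maximize $u_{ik}-\alpha'_k$. Any maximizer $k$ satisfies
$$u_{ik}-\alpha'_k>u_{ij}-\alpha'_j,\qquad u_{ij}-\alpha_j\ge u_{ik}-\alpha_k,$$
so $d_k<d_j$. Thus $S^c$ is nonempty. By (6), $x'$ places all $b$ phantoms of type $i$ in $S^c$.

Now take $l\ne i$. If $x'_{lk}>0$ and $x_{lk'}>0$, adding the two inequalities given by (6) yields $d_{k'}\ge d_k$. Hence $x'_l(S)>0$ implies $x_l(S)=b$. In all cases $x'_l(S)\le x_l(S)$, and therefore
$$L'(S)\le L(S),\qquad L'(S^c)\ge L(S^c)+b-w(S^c)\ge L(S^c).$$

A price is a nondecreasing function of the load. If $d_j>0$, every $k\in S$ has $L'_k>L_k$, which contradicts the first inequality. If $d_j\le0$, every $k\in S^c$ has $L'_k<L_k$, which contradicts the second. ∎

**Proof of Theorem 1.** Let $H=Ib+V+1$. When a job is sent to $j$, we have $\alpha_j\le\alpha_k+1$ for every $k$. Also $\alpha_j\ge(Q_j-Ib)/V$. There are at most $Ib$ phantoms, so $\alpha_k\le Q_k/V$. It follows that $Q_j+1\le\min_kQ_k+H$. Service does not increase the difference between the longest and shortest queues. By induction, this difference never exceeds $H$.

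Let $N(t)=\sum_jQ_j(t)$. If some server idles in slot $t$, then $N(t+1)\le JH$. Otherwise $N(t+1)=N(t)+A(t)-J$. Summing from the last slot with an idle server, or from the start, gives $N(t+1)\le JH+M$. Hence $Q_j(t+1)\le2H+M/J$. During slot $t$, queue $j$ is at most $Q_j(t+1)+1\le\bar Q$. ∎

**Proof of Proposition 1.** Let $F(z)$ be the value of $P(z,b\mathbf 1)$ at the current indices, and let $\alpha(z)$ be the prices of an optimal solution. Keeping that solution fixed while changing $z$ gives
$$F(z+\delta)\ge F(z)-\langle\alpha(z),\delta\rangle-\frac{\|\delta\|_2^2}{2V}.\tag{EC.1}$$

Run the plan alongside the algorithm. At opportunity $n$, its queue vector $q$ grows by $\bar y$, where $\bar y_k=\sum_iy^n_{ik}$. It is served at the end of each slot. Throughout slot $t$ we then have $q_k\le q_k(t+1)+1$. We track the potential
$$\Phi:=F(Q-q-\mathbf 1)$$
through three kinds of events.

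*Service.* If $Q_k\ge1$, service does not increase $Q_k-q_k$. If $Q_k=0$, the $k$th argument of $F$ is negative afterwards, so server $k$ incurs no penalty under any phantom assignment. Keeping the old assignment shows that $\Phi$ does not decrease.

*Index updates.* Lowering $u_{ij}$ by $\eta$ lowers $\Phi$ by at most $b\eta$. The indices are nonincreasing and lie in $[0,1]$, so all updates together lower $\Phi$ by at most $IJb$.

*Arrivals.* Let $z=Q-q-\mathbf 1$ just before opportunity $n$ of slot $t$. Put $Y_k=y_{ik}(t)/\lambda_i(t)$ if a type $i$ job arrives, and $Y=0$ if no job arrives. Given the past, $Y$ has mean $\bar y$ and $\mathbb E\|Y-\bar y\|_2^2\le\sum_ip_{ni}$. By (EC.1),
$$\mathbb E\big[F(z+Y-\bar y)\mid\text{past}\big]\ge F(z)-\frac{\sum_ip_{ni}}{2V}.\tag{EC.2}$$

If no job arrives, $F(z+Y-\bar y)$ is the new potential. If a type $i$ job is sent to $j$, the new potential is $F(z+e_j-\bar y)$, where $e_j$ is the $j$th unit vector. Every point on the segment between these two arguments has the form $Q-w$, with
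$$w=\mathbf 1+q+\bar y-se_j-(1-s)Y,\qquad s\in[0,1].$$
Here $0\le w_k\le q_k(t+1)+2$, so $\sum_kw_k\le B+2J$.

Suppose $b\ge B+2J$. Since $Y$ is a probability vector, Lemma 1 gives
$$-\langle\alpha(Q-w),e_j-Y\rangle\ge\sum_kY_ku_{ik}-u_{ij}\tag{EC.3}$$
along the whole segment. Apply (EC.1) on $K$ equal pieces of the segment and let $K\to\infty$. The quadratic errors sum to $O(1/K)$, so
$$F(z+e_j-\bar y)-F(z+Y-\bar y)\ge\sum_kY_ku_{ik}-u_{ij}.\tag{EC.4}$$
Given the past, the first term on the right has mean $\langle u^n,y^n\rangle$.

Initially $\Phi=Ib$, and always $\Phi\le Ib$. Summing over all events bounds the first term in (7) by $\Lambda/(2V)+IJb\le JT/V+IJb$.

Now suppose $b=0$. Then $\alpha_k(Q-w)$ lies between $(Q_k-w_k)/V$ and $Q_k/V$, and $j$ maximizes $u_{ik}-Q_k/V$. So (EC.3) and (EC.4) hold after subtracting $\sum_kY_k(q_k(t+1)+2)/V$ from their right sides.

By (1), $\sum_iy_{ik}(t)\le q_k(t+1)-q_k(t)+1$ and $q_k(t+1)\ge q_k(t)-1$. Therefore
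$$q_k(t+1)\sum_iy_{ik}(t)\le q_k(t+1)^2-q_k(t)^2+q_k(t)+q_k(t+1).$$
The sum over $t$ and $k$ is at most $B^2+2BT\le3BT$. The first term in (7) is thus at most
$$\frac{\Lambda/2+2\Lambda+3BT}{V}\le\frac{5(J+B)T}{V}.\qquad∎$$

For later use, note that deterministic demand has $Y=\bar y$. Then (EC.2) is not needed, and the argument holds on each sample path for all plans at once. It also applies to an interval of slots starting at $s$, with any initial fluid queues, because there $\Phi$ starts at no less than $-\sum_jQ_j(s)^2/(2V)$. If the plan's total backlog is at most $b-2J$ at every slot boundary of the interval, then on that interval
$$\sum_n\big(\langle u^n,y^n\rangle-u^n_{i_nj_n}\big)\le IJb+Ib+\frac1{2V}\sum_jQ_j(s)^2.\tag{EC.5}$$

**Proof of Proposition 2.** Draw an infinite reward sequence for each pair in advance. Fix a pair and omit its subscripts.

*Underestimation.* We have $r-U(h)\le Z$ for all $h$, where
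$$Z:=\sup_{h\ge1}\,(r-\bar r(h)-c_h)^+.$$
By Doob's $L^2$ inequality for the reverse martingale $\bar r(h)$, the range $h\ge n_0$ contributes at most $1/\sqrt{n_0}$ to $\mathbb E[Z]$.

For $k\ge0$, let $a=n_0/2^{k+1}$ and consider $a\le h<2a$. In this range $hc_h\ge s_k:=\sqrt{ak\log2}$. Hoeffding's maximal inequality gives
$$\mathbb P\Big(\max_{h<2a}h(r-\bar r(h))\ge s\Big)\le e^{-s^2/a}.$$
The range therefore contributes at most
$$\frac1a\int_0^\infty e^{-(s_k+x)^2/a}\,dx\le2^{-k/2}\sqrt{\frac{\pi}{2n_0}}.$$
Summing gives $\mathbb E[Z]\le6/\sqrt{n_0}$. The plan is not random, so the second term in (7) is at most $6\Lambda/\sqrt{n_0}\le12J\sqrt{IT}$.

*Overestimation.* When the $h$th job of a pair is assigned, at least $h-\ell$ rewards of that pair have been observed. The first $\ell$ jobs contribute at most $\ell$ in total. Since $U$ is nonincreasing, each later job contributes at most $U(h-\ell)-r$.

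With $\varepsilon=1/\sqrt{n_0}$, we have $U(h)-r\le\varepsilon+c_h+(\bar r(h)-r-\varepsilon)^+$ for $h\ge1$. The pathwise claim thus holds with
$$\Xi=\varepsilon\sum_tA(t)+\sum_{i,j}\sum_{h\ge1}\Big[c_h+(\bar r_{ij}(h)-r_{ij}-\varepsilon)^+\Big].$$
We have
$$\sum_hc_h\le\int_0^{n_0}\sqrt{\frac{\log(n_0/x)}x}\,dx=\sqrt{2\pi n_0},$$
and, by Hoeffding's inequality,
$$\sum_h\mathbb E(\bar r(h)-r-\varepsilon)^+\le\int_\varepsilon^\infty\sum_he^{-2hx^2}dx\le\frac1{2\varepsilon}.$$
Hence $\mathbb E[\Xi]\le(2+\sqrt{2\pi}+\tfrac12)J\sqrt{IT}\le6J\sqrt{IT}$. ∎

**Proof of Theorem 2.** First suppose there are finitely many opportunities. By Theorem 1, $T\ge I$ and $V\ge1$, both feedback models satisfy
$$IJ\ell+\sum_jQ_j(T+1)\le IJ+2\theta J\bar Q\le J\sqrt{IT}+\theta(4IJb+10JV+2M).$$
By (7) and Proposition 2, the regret is at most the bound of Proposition 1 plus
$$19J\sqrt{IT}+\theta\big(4IJb+10JV+2\mathbb E[M]\big).$$

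Under the first tuning, $b\le3B$ and $\theta IJB\le\sqrt{\theta JBT}$. The total is at most $30J\sqrt{IT}+15\theta IJB+2\theta\mathbb E[M]$, which implies (8).

Under the second tuning, the total is at most
$$19J\sqrt{IT}+15\sqrt{\theta J(J+B)T}+2\theta\mathbb E[M].$$
If $B<J$, the first two terms sum to at most $41J\sqrt{IT}$. Otherwise $\theta I^2JB>T$, so the minimum in (8) equals $\sqrt{\theta JBT}$. The two terms then sum to at most $34J\sqrt{IT}+15\sqrt{\theta JBT}$. This proves (8).

For Poisson demand, let the number of opportunities per slot tend to infinity. The benchmark does not change, and the law of the job sequence converges in total variation. The payoff is bounded by $JT$, and $M\le\sum_tA(t)$ is bounded in $L^2$. Both sides of (8) therefore converge.

Finally, for fixed $I$ and $J$, both tunings have $b+V=O(\sqrt T+B)$. The last assertion follows from (3), (8) and Theorem 1. ∎

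**Proof of Corollary 1.** Apply (8) and (3) with $B=0$. If $\lambda<J$, choose $\eta>0$ with $\varphi:=\mathbb E\,e^{\eta(A(1)-J)}<1$. Summing over intervals gives $\mathbb E\,e^{\eta M}\le1+T\varphi/(1-\varphi)$. By Jensen's inequality, $\mathbb E[M]=O(\log T)$. ∎

**Proof of Theorem 3.** We construct random instances, each realization of which is a reward matrix and a deterministic admissible demand. Some realization has regret at least the average.

*Step 1: the term $\sqrt{IT}$.* Send $k=\lfloor T/I\rfloor$ jobs of each type, at most one per slot. Let $r_{ij}=1/2$ for $j\ge2$. Let $r_{i1}=1/2\pm\varepsilon$ with independent fair signs, where $\varepsilon=1/(8\sqrt k)$. A $0$-plan can send every job to a best server.

The two possible laws of the first $k$ rewards of $(i,1)$ have Kullback–Leibler divergence at most $16k\varepsilon^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Even a policy shown all these rewards in advance misroutes each job with probability at least $1/4$. The regret is at least $Ik\varepsilon/4\ge\sqrt{IT}/46$.

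*Step 2: an accounting identity.* Now let $B\ge1$, and let all rewards at servers $j\ge2$ be zero. Call $r_{i1}$ the *value* of a job, and call a job *accepted* if it is sent to server 1.

Our sequences have an opening part of at most $T/2$ slots, with two jobs per slot. Each remaining slot brings one job of a fixed value $c$. Define the *score* of a set of slots as
$$\sum_{\text{accepted jobs}}(\text{value}-c)\ -\ c\cdot(\text{number of idle slots of server 1}).$$
All jobs accepted in the opening part are completed by time $T$. The payoff is therefore $cT$ plus the expected total score. The slots after the opening part score at most zero, and accepting every job there scores exactly zero.

Consider consecutive blocks $k=0,\dots,K$ of $B$ slots each, where all jobs in block $k$ have value $v_k$. Let $Z_k$ be the queue at server 1 when block $k$ starts, and let $Z_{K+1}$ be the queue after block $K$. The number accepted in block $k$ is $B+Z_{k+1}-Z_k$ minus the number of idle slots. Summation by parts bounds the score of these blocks by
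$$B\sum_{k=0}^K(v_k-c)+\sum_{k<K}Z_{k+1}(v_k-v_{k+1})+Z_{K+1}(v_K-c)-Z_0(v_0-c),\tag{EC.6}$$
with equality if server 1 never idles.

The *foresight plan* takes $Z_0=Z_{K+1}=0$ and $Z_{k+1}=B\,\mathbf 1\{v_{k+1}<v_k\}$ for $k<K$. It accepts $1+(Z_{k+1}-Z_k)/B\in\{0,1,2\}$ jobs per slot in block $k$ and sends the rest to server 2. Server 1 never idles. In each slot, either both servers work and the total backlog is unchanged, or server 2 is empty. So the total backlog stays at most $B$.

*Step 3: walks.* Let
$$g=\Big\lfloor\min\big\{I/5,\ \sqrt{T/(12\theta B)}\big\}\Big\rfloor\ge1.$$
Use $2g+1$ types with values $1/2+s/(2g)$ for $s=-g,\dots,g$. A *walk* consists of blocks with $K=g^2$ and $v_k=1/2+S_k/(2g)$. Here $S$ is a fresh simple symmetric random walk, started at $0$ and absorbed at $\pm g$. A walk lasts $D=(g^2+1)B\le2g^2B$ slots.

Let $\nu$ be the number of moves of $S$, and let $\pi$ be the probability of absorption by step $K$. Then $\mathbb E\nu=\mathbb ES_K^2\ge g^2\pi$, and also $\mathbb E\nu\ge g^2(1-\pi)$. Hence $\mathbb E\nu\ge g^2/2$, and the expected number of downward moves is at least $g^2/4$.

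For the foresight plan, the second sum in (EC.6) thus has mean at least $Bg/8$. For a policy it has mean zero, because $Z_{k+1}$ is determined before $v_{k+1}$ is revealed.

Under immediate feedback, use one walk and $c=1$. Here $Z_0=0$ and $Z_{K+1}(v_K-1)\le0$. The regret is at least $Bg/8$.

*Step 4: delayed feedback.* Take $c=1/2$ and use $\lfloor I/5\rfloor$ episodes. Each episode is a walk followed by a *test* of $2D$ slots. A test uses two new types, and one job of each arrives in every slot. A fair coin decides which of the two has value 1; the other has value 0. The construction uses at most $4I/5+1\le I$ types and at most $3DI\le T/2$ slots.

In a test, the plan accepts the job of value 1 and sends the other to server 2. It scores $D$ and its backlog is unchanged. A policy makes an *error* when it accepts a job of value 0 or fails to accept one of value 1. Its test score is at most $D$ minus half the number of errors.

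Let $Z'=Z_{K+1}$ be the policy's queue when the test starts. In the first $\min\{Z',2D\}$ test slots, server 1 works on older jobs and the other servers return only zeros. The decisions in those slots are therefore independent of the coin, and each of the two jobs causes an error with probability $1/2$. In expectation the policy loses at least $\frac12\mathbb E\min\{Z',2D\}$ in the test.

This loss cancels the boundary terms of (EC.6) for the preceding walk. The last term is zero because $v_0=c$. The queue changes by at most one per slot, so
$$0\le Z'-(Z_0-D)^+\le\min\{Z',2D\}.$$
Also, $v_K-1/2$ has mean zero and is independent of $Z_0$. Hence
$$\mathbb E\big[Z'(v_K-\tfrac12)\big]=\mathbb E\big[(Z'-(Z_0-D)^+)(v_K-\tfrac12)\big]\le\tfrac12\mathbb E\min\{Z',2D\}.$$
Each episode therefore adds at least $Bg/8$ to the regret.

In both feedback models there are at least $\theta/10$ walks. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, the regret is at least
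$$\frac{\theta B}{160}\min\Big\{\frac I5,\sqrt{\frac T{12\theta B}}\Big\}\ge\frac1{800}\min\big\{\theta IB,\sqrt{\theta BT}\big\}.\qquad∎$$

**Proof of Theorem 4(i).** Define the pooled backlog by $\mu(1)=0$ and $\mu(t+1)=(\mu(t)+A(t)-J)^+$. Admissibility gives $\mu(t)\le B$ and $A(t)\le B+J$. Let $u(t)$ be the index matrix in slot $t$.

For $\beta\ge0$, let $W_\beta(s,e)$ be the maximum of $\sum_{t=s}^e\langle u(t),y(t)\rangle$ over plans on slots $s,\dots,e$. The initial queues $q(s)\ge0$ are free, and we require
$$\sum_j\big(q_j(t)-\mu(t)/J\big)^+\le\beta\qquad(s\le t\le e+1).$$
Set $W_\beta=0$ on an empty interval.

Splitting a slot's jobs evenly preserves this constraint. The program is therefore feasible, and
$$W_\beta(s,e)\le W_\beta(s,e+1)\le W_\beta(s,e)+A(e+1).\tag{EC.7}$$
The constraint is convex in $(q(s),y)$, so $W_\beta$ is concave and nondecreasing in $\beta$.

*The policy.* Start with $\beta=\sqrt T$ and $s=1$. After seeing the jobs of slot $t$, double $\beta$ and reset $s=t$ for as long as
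$$\mu(t+1)>\beta\qquad\text{or}\qquad W_\beta(s,t)-W_{\beta/2}(s,t)>\kappa\beta.\tag{EC.8}$$
The constant $\kappa$ is chosen below. This loop ends because $W_\beta(t,t)\le A(t)$. Then route the jobs by Algorithm 1 with $b=2\beta+2J$ and $V=\beta$. A *phase* is the interval of slots, possibly empty, routed with one value of $\beta$. Let $\beta^*$ be the final value.

*One phase.* The proof of Theorem 1 remains valid when $H$ is nondecreasing over time. Up to the end of a phase we have $\mu\le\beta$, so all queues are $O(\beta)$. Every plan feasible for $W_\beta$ on the phase has total backlog at most $2\beta=b-2J$.

By (EC.5), there is thus a constant $c$, depending only on $I$ and $J$, such that the policy collects index value $\sum_nu^n_{i_nj_n}\ge W_\beta-c\beta$ in each phase. Enlarge $c$ so that also $IJ\ell+\sum_jQ_j(T+1)\le c\beta^*$. This constant does not depend on $\kappa$, and we set $\kappa=5c+1$.

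*Summing the phases.* Let $B'=\max\{B+J,\sqrt T\}$. The restriction of a $B$-plan to a phase is feasible for $W_{B'}$. On each sample path, the phase therefore contributes at most
$$\Delta:=W_{B'}-W_\beta+c\beta$$
to the first sum in (7). There are three cases.

- Suppose $\beta<2B'$. The second test in (EC.8) failed at the last slot of the phase, if there was one. Concavity and monotonicity give $W_{B'}-W_\beta\le2\kappa B'$, so $\Delta\le2(\kappa+c)B'$. There are at most $2+\log_2(B'/\sqrt T)$ such phases.
- Suppose $\beta\ge2B'$ and the phase is not the last. It was ended by the second test. By (EC.7) and $A(t)\le\beta$, we have $W_\beta-W_{\beta/2}\ge(\kappa-1)\beta$ on the phase. Hence $\Delta\le-4c\beta$.
- Suppose $\beta=\beta^*\ge2B'$. Then $\Delta\le c\beta^*$.

The third case and the terms $IJ\ell+\sum_jQ_j(T+1)$ together cost at most $2c\beta^*$. If $\beta^*<4B'$, this is at most $8cB'$. Otherwise the preceding phase falls under the second case, and its contribution of at most $-2c\beta^*$ cancels this cost.

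By (7) and Proposition 2, the regret is at most
$$18J\sqrt{IT}+O\big(B'(1+\log(B'/\sqrt T))\big),$$
which gives the claim. ∎

**Proof of Theorem 4(ii).** Use Step 2 of the proof of Theorem 3 with $c=1$ and values $1/3$, $2/3$ and $1$. A *cycle* is a block of value $2/3$ followed by a block of value $1/3$. Let $N=\lfloor\log_2(B/\rho)\rfloor$, so that $N$ cycles take at most $T/2$ slots. All sequences below are $0$-admissible.

Let $x_n$ be the policy's expected queue at server 1 in the middle of cycle $n$. It does not depend on later arrivals.

For $n\le N$, end the opening part in the middle of cycle $n$. Compare the policy with the $0$-plan that accepts one job per slot. By (EC.6), the policy's payoff exceeds that plan's by at most $(x_1+\dots+x_{n-1}-x_n)/3$. The hypothesis therefore gives
$$x_n\le x_1+\dots+x_{n-1}+3\rho.$$
By induction, $x_1+\dots+x_N\le3\rho(2^N-1)\le3B$.

Now let the opening part consist of $N$ full cycles. The policy exceeds the same $0$-plan by at most $B$, whereas the foresight plan exceeds it by $NB/3$. Hence
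$$\mathrm{Reg}_B(T)\ge\Big(\frac N3-1\Big)B\ge\frac B3\big(\log_2(B/\rho)-4\big).\qquad∎$$
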